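\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf 1}
\newcommand{\calD}{\mathcal D}
\newcommand{\calE}{\mathcal E}
\newcommand{\calV}{\mathcal V}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\dv}{\operatorname{div}}
\setlist[enumerate]{label=(\alph*)}

\title{Pro-Rata Clearing Is Minimax Optimal among Local Rules,\\ and Every Other Bankruptcy Law Is Exponentially Fragile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When banks default, a central planner who may divide their assets freely can leave much less debt unpaid than the customary pro-rata rule does. We ask how much of this gain survives without the planner. Let $\Lambda$ be the total debt of a network of $n$ banks divided by its smallest liability. We prove that the pro-rata loss never exceeds $\Lambda$ times the optimal loss, and that no deterministic local protocol improves this factor, even if the banks exchange all they know for almost $\log_2 n$ rounds before choosing how to pay. Next, we determine the exact worst-case recovery under every bankruptcy law, that is, under every symmetric and monotone way of dividing an estate among claims. Pro-rata is the only law that achieves the factor $\Lambda$. Every other law is exponentially fragile: on networks with bounded data, an exponentially small shock can wipe out a constant fraction of the total debt. Finally, if the liabilities are known in advance, a contract with two seniority classes achieves the factor $n-1$, and no contract can guarantee less than $n-2\sqrt n$.
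\end{abstract}

\section{Introduction}

Banks hold claims on one another, so the way in which a failed bank divides its assets helps decide which other banks fail. In the clearing model of Eisenberg and Noe~\cite{EN}, this division is \emph{pro rata}: all creditors of a bank recover the same fraction of their claims. The assumption underlies much of the later work on contagion, see, e.g.,~\cite{GY,RV}.

Many other divisions are possible. The theory of claims problems offers equal awards, equal losses, the Talmud rule and a large family of relatives~\cite{AM,Thomson}, and actual debts often differ in seniority. Clearing under such rules is well defined~\cite{CH18,CHu} and, for piecewise linear rules, efficiently computable~\cite{BHH}. The known arguments for preferring pro-rata in a network rest on fairness and on immunity to manipulation~\cite{CH21,CL}. They do not address the size of the losses.

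In terms of losses, the evidence has pointed against pro-rata~\cite{BB,KKZ}. Calafiore, Fracastoro and Proskurnikov~\cite{CFP} compared it with the payments that minimize the total unpaid debt. On random networks they measured a ``price of proportionality'' of up to $79\%$. Their optimal payments require an authority that observes the whole system, and they closed by raising two issues: the scheme has to be agreed before the shock, and one would like to replace the authority by local exchanges of information. Behind both lies a more basic question. \emph{If there is no central planner, is any rule better than pro-rata?}

We answer this question in the worst-case sense. The contribution has three parts.

First, we bound the price of proportionality and show that local information cannot lower the bound. The pro-rata loss is at most $\Lambda$ times the optimal loss, where $\Lambda$ is the total debt in units of the smallest liability. For a given network of net debtors, the exact factor is a hitting time (Theorem~\ref{thm:price}). No protocol with a bounded number of communication rounds guarantees a factor $(1-\varepsilon)\Lambda$, and this remains true for almost $\log_2 n$ rounds (Theorem~\ref{thm:local}).

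Second, we classify all bankruptcy laws. The worst-case recovery under a law is given by an explicit integral over the set of recovery rates at which the law is proportional. Pro-rata is the only law with the factor $\Lambda$ (Theorem~\ref{thm:laws}). Moreover, there is a dichotomy (Theorem~\ref{thm:fragile}). Under pro-rata, a fall of $1\%$ in outside assets lowers no payment by more than $1\%$. A law that departs from proportionality on even one list of claims, by however little, amplifies some shocks exponentially in the number of banks.

Third, we determine what advance knowledge of the liabilities is worth. Making the nettable part of each debt senior gives the factor $n-1$, whatever the sizes of the debts. This is asymptotically optimal among contracts signed before the shock (Theorem~\ref{thm:contract}).

The paper is organized as follows. Sections~\ref{sec:notation} and~\ref{sec:model} introduce the notation and the model. Section~\ref{sec:prorata} treats pro-rata and local protocols, and Section~\ref{sec:laws} treats other laws and contracts. Section~\ref{sec:example} gives a numerical example, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

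\section{Preliminaries and notation}\label{sec:notation}

Inequalities and minima of vectors and matrices are entrywise, and $\|\cdot\|$ is the sum of the absolute values of the entries. For a set $S$ of nodes of a directed graph, $\partial^+S$ and $\partial^-S$ are the sets of arcs leaving and entering $S$. We write $c(S)$ for the sum of a vector $c$ over $S$, and $X(\partial^\pm S)$ for the sum of a matrix $X$ over these arcs. The divergence of $X$ at node $i$ is $\dv_iX=\sum_jx_{ij}-\sum_kx_{ki}$. Distances between nodes ignore the directions of arcs. The \emph{logarithmic measure} of $U\subseteq(0,\infty)$ is $\int_Ud\tau/\tau$.

\section{Financial networks and division rules}\label{sec:model}

We follow the notation of~\cite{CFP}. A network has a set $\calV$ of $n$ banks and a nonzero liability matrix $\bar P\ge0$ with zero diagonal. Its arcs, or \emph{claims}, form the set $\calE=\{(i,j):\bar p_{ij}>0\}$. Bank $i$ owes $\bar p_i=\sum_j\bar p_{ij}$ in total, and it is a \emph{sink} if $\bar p_i=0$. An \emph{instance} is a network together with a vector $c\ge0$ of outside assets. The \emph{feasible} payment matrices are
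\[
\calD(c)=\{P:\ 0\le P\le\bar P,\ \ P\one\le c+P^\top\one\}.
\]
A feasible $P$ is a \emph{clearing matrix} if $P\one=\min(\bar p,c+P^\top\one)$. Bank $i$ \emph{defaults} if $p_i=\sum_jp_{ij}<\bar p_i$, and the \emph{recovery} on an arc $e$ is $p_e/\bar p_e$. Summing the constraints over a set $S$ gives, for every feasible $P$,
\begin{equation}\label{eq:cut}
P(\partial^+S)\le P(\partial^-S)+c(S).
\end{equation}
Equality holds if $P$ is a clearing matrix and all banks in $S$ default.

We use the system loss $F$ of~\cite{CFP} and a scale-free companion $Z$:
\[
F(P)=\|\bar P-P\|,\qquad Z(P)=\sum_{e\in\calE}\log\frac{\bar p_e}{p_e}\in[0,\infty].
\]
Their minima over $\calD(c)$, denoted by $F^*$ and $Z^*$, are what a central planner can achieve. Thus $e^{-Z^*}$ is the largest feasible product of all recoveries. The \emph{size} of the network is
\[
\Lambda=\|\bar P\|\big/\min_{e\in\calE}\bar p_e .
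\]
When all liabilities are equal, $\Lambda$ is the number of claims.

\begin{definition}
A \emph{division rule} for claims of amounts $q=(q_1,\dots,q_d)$ is a family of nondecreasing functions $R_j:[0,\|q\|]\to[0,q_j]$ with $\sum_jR_j(y)=y$. The pro-rata rule is $R_j(y)=yq_j/\|q\|$.
\end{definition}

Every division rule satisfies $\|R(y)-R(y')\|=|y-y'|$. Suppose that each bank has a division rule. Let $\Phi_c(P)$ be the matrix whose $i$th row is bank $i$'s division of $\min(\bar p_i,c_i+\sum_kp_{ki})$. The map $\Phi_c$ is monotone and continuous, and its fixed points are clearing matrices. By the Knaster--Tarski theorem, it has a greatest fixed point $P^R=P^R(c)$, and
\begin{equation}\label{eq:tarski}
P\le\Phi_c(P)\quad\Longrightarrow\quad P\le P^R(c).
\end{equation}
In particular, $P^R(c)$ is nondecreasing in $c$. It is the limit of the decreasing \emph{clearing iteration}
\begin{equation}\label{eq:iter}
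P^0=\bar P,\qquad P^{t+1}=\Phi_c(P^t),
\end{equation}
in which each bank only reacts to the payments it receives. We take $P^R$ as the outcome and put $F^R=F(P^R)$. For pro-rata we write $P^\pr$ and $F^\pr$. Our lower bounds on $F^R$ then hold for all other fixed points as well.

We consider three ways of choosing the rules, which differ in the information they use. Each claim may carry a \emph{label} from a fixed set, such as a seniority class. The labels are part of the network.

\begin{definition}
A \emph{law} assigns a division rule to every finite list of labeled claims, in such a way that permuting the claims permutes the payments. It is \emph{proportional} if it always assigns the pro-rata rule.
\end{definition}

\begin{definition}
The \emph{$r$-view} of bank $i$ consists of the banks within distance $r$ of $i$, with their names and outside assets, and of all arcs incident to these banks, with their amounts, labels and endpoints. An \emph{$r$-local protocol} is any map that assigns to each bank a division rule as a function of its $r$-view.
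\end{definition}

\begin{definition}
A \emph{contract} for a network assigns a division rule to each bank. The assignment may depend on the whole of $\bar P$, but not on $c$.
\end{definition}

An $r$-local protocol models any deterministic procedure in which neighbors exchange messages of unlimited length for $r$ rounds and then commit to their rules. The iteration~\eqref{eq:iter} may afterwards run for as long as needed. Every law is a $0$-local protocol.

\section{Pro-rata rule and its price}\label{sec:prorata}

\subsection{The price of proportionality}

Consider the Markov chain that moves from a non-sink bank $i$ to $j$ with probability $a_{ij}=\bar p_{ij}/\bar p_i$. Let $H_{ij}$ be its expected time to reach $j$ or a sink when started at $i$, and let $H=\max_{(i,j)\in\calE}H_{ij}$.

\begin{theorem}\label{thm:price}
In every instance the following hold.
\begin{enumerate}
\item Under pro-rata, every claim has recovery at least $e^{-Z^*}$, and $F^\pr\le\Lambda F^*$.
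\item If $H<\infty$, then $F^\pr\le HF^*$.
\end{enumerate}
If every non-sink bank owes more than it is owed, then $H<\infty$, and $F^\pr=HF^*>0$ for some $c$.
\end{theorem}

\begin{example}\label{ex:three}
Banks 1 and 2 owe $M\ge1$ to each other. Bank 1 also owes $1$ to a sink and has the only outside assets, $c_1=1-\delta$ with $0<\delta<1$. The planner withholds $\delta$ from the sink, so $F^*=\delta$. Under pro-rata all three claims have recovery $1-\delta$. Hence $F^\pr=(2M+1)\delta=\Lambda F^*$.
\end{example}

\subsection{Optimality among local protocols}

In Example~\ref{ex:three}, a glance at its neighbors would tell bank 1 whom to pay. One may therefore expect a little communication to improve the bound $\Lambda$ a great deal. It does not improve it at all.

\begin{theorem}\label{thm:local}
Let $r\ge0$ be an integer and $0<\varepsilon<1$. For every $r$-local protocol $R$ there is an instance with $O((r+1)^22^r/\varepsilon^2)$ banks and all liabilities in $[1,1+\varepsilon]$ such that
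\[
F^R\ge(1-\varepsilon)\Lambda F^*>0 .
\]
\end{theorem}

Together with Theorem~\ref{thm:price}, this gives for every $r$
\[
\min_{R\ r\text{-local}}\ \ \sup_{\text{instances with }F^*>0}\ \frac{F^R}{\Lambda F^*}=1,
\]
and the minimum is attained by pro-rata, which needs no communication. For fixed $\varepsilon$, the instances of Theorem~\ref{thm:local} satisfy $r\ge\log_2n-O(\log\log n)$. They depend on the protocol only through the names of the banks, so telling the banks $n$ or $\Lambda$ does not help.

\subsection{Discussion: Theorems~\ref{thm:price} and~\ref{thm:local} vs.\ previously known results}

The experiments in~\cite{CFP} concern $G=F^\pr/F^*-1$, which is listed there as a number in $[0,1]$. If each non-sink bank owes at least a fraction $1-\beta$ of its debt to sinks, then $H\le1/(1-\beta)$, so $G\le1$ does hold for $\beta\le1/2$. In general $G$ is unbounded, by Example~\ref{ex:three}. The inefficiency of proportional payments, with total assets as the measure of welfare, is also studied in~\cite{KKZ}.

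Glasserman and Young~\cite{GY} expressed the pro-rata loss through \emph{node depths}, the expected times at which the above Markov chain leaves the default set. Theorem~\ref{thm:price}(b) builds on their formula. The new point is that, in the comparison with the planner, only differences of depth along arcs matter, and that the resulting bound is exact. The idea of defeating a local algorithm with networks that it cannot tell apart is standard in distributed computing~\cite{Linial}. Here the outcome is a global fixed point, and the construction has to match the leading constant.

\section{Replacing the pro-rata condition}\label{sec:laws}

\subsection{The worst case of an arbitrary law}

For a law $R$, let $T_R$ be the set of $\tau\in[0,1]$ such that, for every list of claims with amounts $q$, the law divides $\tau\|q\|$ as $\tau q$. This set is closed and contains $0$ and $1$. It equals $[0,1]$ if and only if $R$ is proportional. Define
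\[
\mu_R(\rho)=\int_{T_R\cap(\rho,1]}\frac{d\tau}{\tau},\qquad 0\le\rho\le1 .
\]
The next theorem shows that $\mu_R(\rho)$ is exactly the amount of unavoidable loss $Z^*$ that it takes to push the recovery under $R$ down to $\rho$.

\begin{theorem}\label{thm:laws}
Let $R$ be a law.
\begin{enumerate}
\item In every instance, $\mu_R(p^R_e/\bar p_e)\le Z^*$ for every arc $e$.
\item For all $\rho\in(0,1)$ and $\varepsilon>0$ there is an instance with $Z^*\le\mu_R(\rho)+\varepsilon$ and $\|P^R\|\le(\rho+\varepsilon)\|\bar P\|$.
\item If $R$ is not proportional, there are $\kappa>1$ and instances of arbitrarily large size with $F^R\ge\kappa\Lambda F^*>0$.
\end{enumerate}
\end{theorem}

We always have $\mu_R(\rho)\le\log(1/\rho)$, and equality for all $\rho$ holds only for pro-rata. So no law has a better guarantee than pro-rata at any level of distress, and every other law has a worse one at some level.

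For the classical laws the guarantee is empty. \emph{Equal awards} pays $\min(q_j,\lambda)$ on claim $j$, and \emph{equal losses} pays $\max(q_j-\lambda,0)$, where $\lambda$ makes the payments add up to $y$. The \emph{Talmud} rule pays $\min(q_j/2,\lambda)$ if $y\le\|q\|/2$, and $\max(q_j/2,q_j-\lambda)$ otherwise. For all three, the list $q=(1,2)$ shows that $T_R\subseteq\{0,1/2,1\}$. If a law pays one label strictly before another, then $T_R=\{0,1\}$. In all these cases $\mu_R\equiv0$, and Theorems~\ref{thm:price}(a) and~\ref{thm:laws}(b) give the following.

\begin{corollary}
Let $R$ be equal awards, equal losses, the Talmud rule, or a law with strict seniority classes. For every $\varepsilon>0$ there is an instance in which pro-rata pays at least a fraction $1-\varepsilon$ of every claim, whereas $R$ pays at most a fraction $\varepsilon$ of the total debt.
\end{corollary}

\subsection{Stability: a dichotomy}

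A law can be close to pro-rata in the sense that $T_R$ is almost all of $[0,1]$. When we ask how payments respond to a shock, however, there is no intermediate behavior.

\begin{theorem}\label{thm:fragile}
\begin{enumerate}
\item Under pro-rata, if $c'\ge(1-\varepsilon)c$ with $0\le\varepsilon\le1$, then $P^\pr(c')\ge(1-\varepsilon)P^\pr(c)$. If every arc carries at least $\pi>0$ in $P^\pr$, then the error $\|P^t-P^\pr\|$ of~\eqref{eq:iter} is at least halved every $\lceil2n\|\bar P\|/\pi\rceil$ rounds.
\item Let $R$ be any law that is not proportional. There are constants $\gamma>1$, $\alpha>0$, $C$ and instances with arbitrarily large $n$, degrees at most $C$, and all nonzero liabilities and outside assets in $[1/C,C]$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Lowering the outside assets of one bank by $\gamma^{-n}$ lowers $\|P^R\|$ by at least $\alpha\|\bar P\|$.
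\item After this shock, the error of~\eqref{eq:iter} is at least $\alpha\|\bar P\|-1$ for the first $\gamma^n$ rounds. On the same data, the error under pro-rata is halved every $O(n^2)$ rounds.
\end{enumerate}
\item Suppose that, for some list of claims, some $R_j$ has a left derivative smaller than $q_j/\|q\|$ at $y=\|q\|$. Then the instances in (b) can be chosen so that no bank defaults before the shock, and $F^*\le2\gamma^{-n}$ after it.
\end{enumerate}
\end{theorem}

By (a), the shock in (b) lowers the pro-rata payments by at most $C\gamma^{-n}\|\bar P\|$ in total. The hypothesis of (c) holds for equal awards, equal losses and the Talmud rule, again with $q=(1,2)$, and for strict seniority. For these laws $F^R/F^*$ can therefore be exponential in $\Lambda$.

The cause is a ratchet effect. Under a non-proportional law, some creditor's share of the last unit paid is smaller than its average share. A network can then be wired so that money moves in one direction, while additional losses drift in the other, away from the creditors who could absorb them. Only under pro-rata do the marginal and average shares always agree.

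\subsection{Contracts based on the liability matrix}

Seniority can help if it is assigned with knowledge of the network. Let $P^\circ$ minimize $F$ over $\calD(0)$. This is a circulation of maximum volume below $\bar P$, that is, a largest part of the debts that could be netted out. In the \emph{netting contract}, each bank $i$ first pays the amounts $p^\circ_{ij}$ and then the remainders $\bar p_{ij}-p^\circ_{ij}$, pro rata within each class.

\begin{theorem}\label{thm:contract}
\begin{enumerate}
\item For every network and every $c\ge0$, the netting contract satisfies $F^R\le kF^*$, where $k\le n-1$ is the number of banks that default under it.
\item For every $n\ge5$ there is a network of $n$ banks on which every contract has $F^R\ge(n-2\sqrt n)F^*>0$ for some $c$.
\end{enumerate}
\end{theorem}

\subsection{Discussion: Theorems~\ref{thm:laws}--\ref{thm:contract} vs.\ previously known results}

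Cs\'oka and Herings~\cite{CH21} and Calleja and Llerena~\cite{CL} characterize proportional clearing by axioms, the main ones being that agents cannot gain by splitting or merging. Theorems~\ref{thm:laws} and~\ref{thm:fragile} characterize it by efficiency and by stability. In~\cite{CHu} it is shown that rules which are not strictly monotone may have several clearing matrices, and this is related to discontinuity of the outcome. Theorem~\ref{thm:fragile} is quantitative, and it also covers smooth, strictly monotone laws that are arbitrarily close to pro-rata.

Removing $P^\circ$ is known as conservative portfolio compression~\cite{DR}. Bertschinger, Hoefer and Schmand~\cite{BHS} showed that paying an optimal flow first implements the optimum when $c$ is known. The netting contract is their idea applied at $c=0$. Theorem~\ref{thm:contract} measures its performance when $c$ is unknown.

\section{A numerical example}\label{sec:example}

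Take banks $v_0,\dots,v_K$ and a sink $v_{-1}$. Each $v_k$ owes $2$ to $v_{k-1}$ and $1$ to each of two intermediaries. Each of these owes $1$ to $v_{k+1}$, where $v_{K+1}=v_K$. The only outside assets are $2-\delta$ at $v_0$. For $\delta=0$ nobody defaults. For $0<\delta\le2^{-K-1}$, the amount that $v_k$ fails to pay to $v_{k-1}$ equals the amount that $v_{k-1}$ fails to pay to its intermediaries ($k\ge1$); see Lemma~\ref{lem:chain}. Under pro-rata this amount stays equal to $\delta$. Under equal losses or the Talmud rule it doubles at each step.

Let $K=35$, so that there are $109$ nodes. Let the unit be one billion euros, and let the shock be one cent.
\begin{center}
\begin{tabular}{lll}
\hline
Division & System loss & Value\\
\hline
Central planner & $\delta$ & $0.01$ euros\\
Pro-rata & $3(K+1)\delta$ & $1.08$ euros\\
Equal losses or Talmud & $5(2^{K+1}-1)\delta$ & about $3.4$ billion euros\\
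\hline
\end{tabular}
\end{center}

\section{Conclusions}\label{sec:concl}

The gains from lifting proportionality found in~\cite{CFP} depend on information about the network. Measured against the planner on networks of a given size, pro-rata has the best possible guarantee among protocols with bounded communication. Among laws, it is the only one with this guarantee and the only one that is not exponentially fragile. Advance knowledge of the liabilities removes the dependence on their sizes, but leaves a factor of order $n$.

These are worst-case statements, and on a particular network another rule may well do better. The extremal instances use thinly capitalized banks, and the model has no default costs. We have not determined the best guarantee for randomized protocols, or for numbers of rounds between $\log_2n$ and $n$. With $n$ rounds every bank sees its whole component, and the optimum can be implemented.

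\section{Appendix}

\subsection{Technical preliminaries}

If bank $i$ defaults in a clearing matrix $P$ and $Q$ is feasible, then $\dv_iP=c_i\ge\dv_iQ$. Hence
\begin{equation}\label{eq:div}
\dv_i(\bar P-P)\le\dv_i(\bar P-Q).
\end{equation}
The first lemma extends to arbitrary rules a property of pro-rata clearing proved in~\cite[Lemma~1]{CFP}.

\begin{lemma}\label{lem:exit}
For any division rules, every nonempty set $S$ of banks that default in $P=P^R$ has $\partial^+S\ne\emptyset$.
\end{lemma}

\begin{proof}
Suppose that $\partial^+S=\emptyset$. Equality in~\eqref{eq:cut} gives $c(S)=P(\partial^-S)=0$. For $y\in\prod_{i\in S}[0,\bar p_i]$, let $\Psi(y)_j$ be the amount that $j\in S$ receives when each $i\in S$ divides $y_i$. The map $\Psi$ is continuous and monotone, preserves the sum of the entries, and fixes $p_S=(p_i)_{i\in S}$. Let $\varepsilon=\min_{i\in S}(\bar p_i-p_i)>0$. Then $\Psi$ maps the simplex $\{y\ge p_S:\|y\|=\|p_S\|+\varepsilon\}$ into itself, so it has a fixed point $y$ there by Brouwer's theorem. Let each $i\in S$ pay $y_i$ instead of $p_i$. No bank outside $S$ is affected, so we obtain a fixed point of $\Phi_c$ larger than $P$, a contradiction.
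\end{proof}

The lower bounds for laws use the following networks. A \emph{chain} has \emph{principal} banks $v_0,\dots,v_K$ and a sink $v_{-1}$. The claims on $v_k$ form two nonempty groups. The \emph{outward} claims lead to $v_{k-1}$ and the \emph{inward} claims lead to $v_{k+1}$, where $v_{K+1}=v_K$. If there is only one outward claim, it is held by $v_{k-1}$ directly. Every other claim is held by its own \emph{relay}, a bank that owes the same amount to the destination of the claim and has no other arcs. Only principal banks have outside assets.

We denote by $o_k$ and $w_k$ the totals paid by $v_k$ on its outward and inward claims, and by $\bar o_k$ and $\bar w_k$ the totals owed. We put $w_{-1}=0$. The ratios $o_k/\bar o_k$ and $w_k/\bar w_k$ are the \emph{outward} and \emph{inward recoveries} of $v_k$. A principal bank is \emph{uniform} if all claims on it have the same amount and label. Every law treats a uniform bank pro rata.

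\begin{lemma}\label{lem:chain}
In a chain, every feasible matrix satisfies
\begin{equation}\label{eq:chain}
o_k\le w_{k-1}+\sum_{l\ge k}c_{v_l},\qquad 0\le k\le K .
\end{equation}
Conversely, suppose that $0\le P\le\bar P$, that each relay pays what it receives, and that~\eqref{eq:chain} holds with equality for all $k$. Then every non-sink bank pays exactly its in-flow, and $P$ is feasible.
\end{lemma}

\begin{proof}
Apply~\eqref{eq:cut} to the set formed by $v_k,\dots,v_K$ and the relays that owe to them. The arcs leaving it are the outward claims on $v_k$, and the arcs entering it are the inward claims on $v_{k-1}$. For the converse, the in-flow of $v_k$ with $k<K$ is $c_{v_k}+w_{k-1}+o_{k+1}=o_k+w_k$. The in-flow of $v_K$ is $c_{v_K}+w_{K-1}+w_K=o_K+w_K$.
\end{proof}

\subsection{Proofs of the main results}

We prove Theorem~\ref{thm:laws}(a) first, since Theorem~\ref{thm:price} uses it.

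\begin{proof}[Proof of Theorem~\ref{thm:laws}(a)]
Let $P=P^R$, and let $Q$ be feasible with $Z(Q)<\infty$. Denote their recoveries by $\rho_e$ and $\sigma_e>0$. Fix an arc $f$ and a point $\tau\in T_R$ with $\tau>\rho_f$. Put $S=\{i:p_i<\tau\bar p_i\}$.

Since the law is monotone and $\tau\in T_R$, claims on banks in $S$ have $\rho_e\le\tau$, and all other claims have $\rho_e\ge\tau$. In particular, $S$ contains the debtor of $f$. All banks in $S$ default, so $\partial^+S\ne\emptyset$ by Lemma~\ref{lem:exit}. By~\eqref{eq:cut},
\[
P(\partial^+S)-P(\partial^-S)=c(S)\ge\tau c(S)\ge\tau Q(\partial^+S)-\tau Q(\partial^-S).
\]
Also $P(\partial^-S)\ge\tau\bar P(\partial^-S)\ge\tau Q(\partial^-S)$. Adding the two inequalities gives $P(\partial^+S)\ge\tau Q(\partial^+S)$. Hence some $e\in\partial^+S$ satisfies $\tau\sigma_e\le\rho_e\le\tau$.

Thus $T_R\cap(\rho_f,1]$ is covered by the intervals $[\rho_e,\rho_e/\sigma_e]$ with $\rho_e>0$. Their logarithmic measures add up to at most $\sum_e\log(1/\sigma_e)=Z(Q)$.
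\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Let $Q$ be feasible with $F(Q)=F^*$. Put $X^*=\bar P-Q$ and $X=\bar P-P^\pr$.

(a) For pro-rata, $\mu_R(\rho)=\log(1/\rho)$. By Theorem~\ref{thm:laws}(a), every recovery is at least
\[
e^{-Z^*}\ge\prod_e\Bigl(1-\frac{x^*_e}{\bar p_e}\Bigr)\ge1-\sum_e\frac{x_e^*}{\bar p_e}\ge1-\frac{F^*}{\min_e\bar p_e}.
\]
Summing the losses over all arcs gives $F^\pr\le\Lambda F^*$.

(b) Let $D$ be the default set of $P^\pr$. Let $h_i$ be the expected time at which the Markov chain started at $i$ is first outside $D$. It is finite by Lemma~\ref{lem:exit}. We have $h_i=0$ outside $D$, and $h_i-\sum_ja_{ij}h_j=1$ on $D$. Since $x_{ij}=a_{ij}(\bar p_i-p^\pr_i)$, inequality~\eqref{eq:div} gives
\[
F^\pr=\sum_{i,j}x_{ij}(h_i-h_j)=\sum_{i\in D}h_i\dv_iX\le\sum_{i\in D}h_i\dv_iX^*=\sum_{i,j}x^*_{ij}(h_i-h_j).
\]
Sinks are not in $D$, so the strong Markov property gives $h_i\le H_{ij}+h_j$. Hence $F^\pr\le HF^*$.

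Finally, suppose that $b_k=\dv_k\bar P>0$ for every non-sink $k$. Then every nonempty set of non-sinks has a leaving arc, so $H<\infty$. Take an arc $(i,j)$ with $H_{ij}=H$, and let $0<\delta\le\min(b_i,\bar p_{ij})$. Let $U$ be the set of non-sinks other than $j$. Put $c_j=\bar p_j$, $c_i=b_i-\delta$, and $c_k=b_k$ for the other $k\in U$. Withholding $\delta$ on $(i,j)$ is feasible, so $F^*\le\delta$.

Under pro-rata, the shortfalls $s_k=\bar p_k-p_k^\pr$ vanish outside $U$. Each $k\in U$ has in-flow at most $\bar p_k$ and so pays all of it. Therefore $s_k=\delta\,1_{\{k=i\}}+\sum_{l\in U}s_la_{lk}$ on $U$. It follows that $s_k/\delta$ is the expected number of visits to $k$ before the chain started at $i$ leaves $U$. Hence $F^\pr=\delta H\ge HF^*$, and (b) gives equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Put
\[
K=\Bigl\lceil\frac{3(r+2)}{\varepsilon}\Bigr\rceil,\qquad\eta=\frac{\varepsilon}{3(K+r+1)},\qquad b_d=1+(K+r+1-d)\eta\quad(0\le d\le K+r+1).
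\]
Then $1\le b_d\le b_0=1+\varepsilon/3$. All outside assets will be zero, and all claims will have the same label. Call a bank \emph{balanced} if it owes exactly what it is owed.

\textbf{Step 1: a template.} Take a complete binary tree of depth $K+r+1$. Each vertex of depth $d\le K+r$ owes $b_d$ to each of its two children. It also has an \emph{inlet} of size $b_{d+1}$. This is a directed path of $r+1$ further banks, each owing $b_{d+1}$ to the next, the last one owing $b_{d+1}$ to the vertex. The root has a second inlet, of size $b_0$. Give all banks distinct names. Since $b_{d-1}+b_{d+1}=2b_d$, the vertices of depths $1,\dots,K+r$ are balanced. The root owes $\eta$ more than it is owed.

\textbf{Step 2: a path.} Apply the protocol to the template. Consider a vertex of depth less than $K$. For each of its two children, the total payments $y$ at which that child receives at most $b_K$ form an interval starting at $0$. One of the two intervals is contained in the other. Starting from the root $v_0$, we can therefore choose a path $v_0,\dots,v_K$ down the tree such that, for $d<K$ and with $u_d$ the other child of $v_d$,
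\begin{equation}\label{eq:choice}
\text{if $v_d$ pays at most $b_K$ to $v_{d+1}$, then it pays at most $b_K$ to $u_d$.}
\end{equation}
Let $u_K$ and $u_{K+1}$ be the children of $v_K$.

\textbf{Step 3: the network.} For $0\le k\le K+1$ we form a block $B_k$. It contains $u_k$ and its descendants at most $r$ levels below $u_k$. It also contains the inlets of those of these vertices that are fewer than $r$ levels below $u_k$, and a new bank $z_k$. Each vertex exactly $r$ levels below $u_k$ loses its children and its inlet, and owes to $z_k$ the amount that its parent owes to it. For each inlet in $B_k$, the bank $z_k$ owes the size of that inlet to its first bank.

All banks of $B_k$ other than $z_k$ are now balanced, and the only arc joining $B_k$ to the rest is the one into $u_k$. So $z_k$ has a nominal surplus equal to the amount of this arc, which is $b_k$ for $k\le K$ and $b_K$ for $k=K+1$.

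For $1\le k\le K+1$, let $z_k$ owe $b_k$ to the first bank of the inlet of $v_{k-1}$ of size $b_k$. Join $z_0$ to the first bank of the second inlet of the root by a \emph{long path} of $M$ arcs of amount $b_0$, through new banks. Keep only $v_0,\dots,v_K$, their inlets, the blocks and the long path. All banks are balanced except $v_0$, which has deficit $\eta$, and $z_{K+1}$, which has surplus $\eta$.

The number of arcs outside the long path is $m=O(K(r+1)2^r)$. We take $M=\lceil3m/\varepsilon\rceil$. Every bank has a leaving arc, so there are at most $M+m$ banks, as required.

Every endpoint of an added or deleted arc is either new or at distance at least $r+1$ from $\{v_0,\dots,v_K\}$ in the template. Hence $v_0,\dots,v_K$ have the same $r$-views as in the template. They use the same rules, and~\eqref{eq:choice} still holds.

\textbf{Step 4: the losses.} We claim that in $P^R$ each $v_d$ pays at most $b_K$ to $u_d$. This is clear for $d=K$. For $d<K$, let $S$ consist of $v_0,\dots,v_d$, their inlets, the blocks $B_0,\dots,B_{d+1}$ and the long path. The only arc leaving $S$ is $(v_d,v_{d+1})$, and the only arc entering it is $(v_{d+1},u_{d+1})$. By~\eqref{eq:cut} and downward induction, $v_d$ pays at most $b_K$ to $v_{d+1}$. The claim follows from~\eqref{eq:choice}.

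Now apply~\eqref{eq:cut} to $B_0$ together with an initial segment of the long path. It shows that each of the $M$ arcs of that path carries at most $b_K=b_0-K\eta$. Thus $F^R\ge MK\eta$.

The planner can withhold $\eta$ along a directed path from $v_0$ through $v_K$ and $u_{K+1}$ to $z_{K+1}$, which has $K+r+2$ arcs. Since $v_0$ cannot pay in full,
\[
0<F^*\le(K+r+2)\eta\le(1+\varepsilon/3)K\eta .
\]
Also $\Lambda\le b_0(M+m)\le(1+\varepsilon/3)^2M$. Hence $F^R/(\Lambda F^*)\ge(1+\varepsilon/3)^{-3}\ge1-\varepsilon$.
\end{proof}

The proof is unchanged if $z_{K+1}$ has positive outside assets, which makes the instance regular in the sense of~\cite{EN}.

\begin{proof}[Proof of Theorem~\ref{thm:laws}(b) and (c)]
Let $\tau\in[0,1]\setminus T_R$. There are a list of at least two claims, with amounts $q$, and an index $j$ such that $R_j(\tau\|q\|)>\tau q_j$. A \emph{ratchet for $\tau$} is a principal bank with this list, in which claim $j$ is outward and the others are inward. When it pays $\tau\|q\|$, its outward and inward recoveries are numbers $\tau^+$ and $\tau^-$ with $\tau^-<\tau<\tau^+$. By monotonicity,
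\begin{equation}\label{eq:ratchet}
\text{outward recovery}<\tau^+\quad\Longrightarrow\quad\text{inward recovery}\le\tau^- .
\end{equation}

(b) We build a chain one principal bank at a time. The bank $v_0$ is uniform, with one outward and one inward claim of amount $1$, and it has outside assets $1$. No other bank has outside assets. We keep $\bar o_k\ge\bar w_{k-1}$ for $k\ge1$, with strict inequality only when $v_k$ has a single outward claim. By Lemma~\ref{lem:chain}, it is feasible to pay $o_k=\bar w_{k-1}$ for $k\ge1$ and everything else in full. Hence
\[
Z^*\le\sum_{k\ge1}\log(\bar o_k/\bar w_{k-1}).
\]
We call the $k$th term the \emph{cost} of $v_k$. In $P^R$, inequality~\eqref{eq:chain} gives
\begin{equation}\label{eq:step}
\frac{o_k}{\bar o_k}\le\frac{\bar w_{k-1}}{\bar o_k}\cdot\frac{w_{k-1}}{\bar w_{k-1}},\qquad k\ge1 .
\end{equation}
Say that a partial chain has \emph{reached level $x$} if the inward recovery of its last principal bank is at most $x$ in $P^R$, however the chain is continued. Initially it has reached level $1$. Suppose that it has reached level $x$, and let $\bar w$ be the inward total of its last bank. We use two kinds of steps.

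\emph{Paid step.} For $\lambda\in(0,1)$, append a uniform bank with one outward and one inward claim, each of amount $\bar w/\lambda$. By~\eqref{eq:step}, this reaches level $\lambda x$ at cost $\log(1/\lambda)$.

\emph{Ratchet step.} Let $\tau\notin T_R$ satisfy $x<\tau^+$, and let $\zeta>0$. Append a uniform bank whose outward total is $\bar w$ and whose inward total lies in $[e^{-\zeta}q_j,q_j]$. This is possible because the ratio of the two totals can be any positive rational number. Then append a ratchet for $\tau$. By~\eqref{eq:step} and~\eqref{eq:ratchet}, this reaches level $\tau^-$ at cost at most $\zeta$.

Any compact interval $[x_1,x_2]\subset[0,1]\setminus T_R$ can be crossed by finitely many ratchet steps. To see this, cover it by finitely many intervals $(\tau^-,\tau^+)$ and start at level $x_2$. While the current level lies in $[x_1,x_2]$, take a covering interval that contains it and move to its left endpoint. The level decreases, so no interval is used twice, and we end below $x_1$.

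The open set $(\rho,1)\setminus T_R$ contains finitely many disjoint compact intervals whose complement in $[\rho,1]$ has logarithmic measure at most $\mu_R(\rho)+\varepsilon/2$. Descend from level $1$ to level $\rho$, crossing these intervals by ratchet steps and the remaining intervals by paid steps. The number of ratchet steps does not depend on $\zeta$. For small $\zeta$, the total cost is therefore at most $\mu_R(\rho)+\varepsilon$.

End the chain with a uniform bank that has one outward and $M$ inward claims, each of amount $\bar w$. Its cost is zero. Its inward claims and the debts of their relays have recovery at most $\rho$. For large $M$ these make up at least a fraction $1-\varepsilon$ of $\|\bar P\|$, which proves (b).

(c) Fix $\tau\notin T_R$ and a ratchet for it. Choose an integer $N$ such that $a=q_j/N\le\min_lq_l$. Take a chain with three principal banks. The bank $v_0$ is uniform, with one outward and $N$ inward claims of amount $a$, and it has the only outside assets, $\tau a$. The bank $v_1$ is the ratchet. The bank $v_2$ is uniform, with one outward and $M$ inward claims of amount $\|q\|-q_j$. The smallest liability is $a$.

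By Lemma~\ref{lem:chain}, $o_0\le\tau a$ in every feasible matrix, and it is feasible to pay $o_0=\tau a$ and everything else in full. So $F^*=(1-\tau)a$ and $\Lambda F^*=(1-\tau)\|\bar P\|$. In $P^R$ the recovery of $v_0$ is at most $\tau<\tau^+$. By~\eqref{eq:step} and~\eqref{eq:ratchet}, the recovery of $v_2$ is at most $\tau^-$. Hence
\[
\liminf_{M\to\infty}\frac{F^R}{\Lambda F^*}\ge\frac{1-\tau^-}{1-\tau}>1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fragile}]
(a) Let $P=P^\pr(c)$. Under pro-rata, $\Phi_{c'}((1-\varepsilon)P)\ge(1-\varepsilon)\Phi_c(P)=(1-\varepsilon)P$. So~\eqref{eq:tarski} gives the first statement, which also follows from the concavity results of~\cite{EN}.

For the second statement, let $D$ and $h$ be as in the proof of Theorem~\ref{thm:price}, and let $A_D=(a_{ij})_{i,j\in D}$. We first show that
\begin{equation}\label{eq:depth}
\max_ih_i\le n\|\bar P\|/\pi ,
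\end{equation}
a directed analogue of the hitting time bound of~\cite{AKLLR}. Fix $i\in D$. Put $u_j=((I-A_D)^{-1})_{ij}/p_j$ for $j\in D$, and $u_j=0$ otherwise. Then $h_i=\sum_ju_jp_j$, and $u_jp_j-\sum_ku_kp_{kj}=1_{\{j=i\}}$ for $j\in D$. Let $\tau\ge0$ be such that $S=\{j:u_j>\tau\}$ is nonempty. Sum these identities over $S$, and subtract $\tau(P(\partial^+S)-P(\partial^-S))=\tau c(S)\ge0$. We obtain
\[
\sum_{(k,j)\in\partial^+S}(u_k-\tau)p_{kj}+\sum_{(k,j)\in\partial^-S}(\tau-u_k)p_{kj}\le1 .
\]
All terms are nonnegative, and $\partial^+S\neq\emptyset$ by Lemma~\ref{lem:exit}. So some $k\in S$ has $u_k\le\tau+1/\pi$. Thus consecutive values in $\{0\}\cup\{u_j:j\in D\}$ differ by at most $1/\pi$. Hence $\max_ju_j\le n/\pi$, which gives~\eqref{eq:depth}.

The errors $\xi^t=(P^t-P)\one$ are nonnegative, vanish outside $D$, and satisfy $\xi^{t+1}\le A_D^\top\xi^t$ on $D$. By Markov's inequality, $(A_D^s\one)_i\le h_i/s$. Hence $\|\xi^{t+s}\|\le\|\xi^t\|\max_ih_i/s$. Since $\|P^t-P\|=\|\xi^t\|$, the statement follows from~\eqref{eq:depth}.

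(b) \textbf{Step 1: a marginal share below the average share.} Take a list of claims, with amounts $q$, on which the law is not pro rata. The functions $R_j$ are Lipschitz. Suppose that $R_j'(y)\ge R_j(y)/y$ for all $j$ and almost all $y$. Both sides add up to $1$ over $j$, so equality holds almost everywhere. Then each $R_j(y)/y$ is constant on $(0,\|q\|]$, and the rule is pro rata, a contradiction.

So there are $j$ and $y_0\in(0,\|q\|]$ such that $f=R_j$ has a left derivative $f'(y_0)<f(y_0)/y_0$. Choose $\theta'$ and a rational $\theta$ with $f'(y_0)<\theta'<\theta<f(y_0)/y_0$. Then $0<\theta'<\theta<1$. Let $g(y)=y-f(y)$, a nondecreasing function. For some $\delta_0\in(0,y_0)$,
\begin{equation}\label{eq:slope}
f(y_0)-f(y_0-x)\le\theta'x,\qquad g(y_0)-g(y_0-x)\ge(1-\theta')x\qquad(0\le x\le\delta_0).
\end{equation}
In particular $g(y_0)>0$. Put $\phi=f(y_0)-\theta y_0>0$, so that
\begin{equation}\label{eq:balance}
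f(y_0)=\theta y_0+\phi,\qquad(1-\theta)y_0=g(y_0)+\phi .
\end{equation}

\textbf{Step 2: the instance.} Take a chain with $K=4N-1$. For odd $k$, the bank $v_k$ has the above list, with claim $j$ outward and the others inward. For even $k$, it is uniform, it owes $\|q\|$ in total, and a fraction $\theta$ of its claims are inward. The number of these claims is fixed. The outside assets are $g(y_0)$ at $v_0$ and $\phi$ at $v_K$. The degrees and nonzero data are bounded as required, and $n-1$ and $\|\bar P\|$ are fixed multiples of $N$.

Let each principal bank divide $y_0$ according to the law, and let the relays pay what they receive. By~\eqref{eq:balance}, all of~\eqref{eq:chain} holds with equality. By Lemma~\ref{lem:chain}, this matrix is a fixed point of $\Phi_c$. So every principal bank pays at least $y_0$ in $P^R(c)$.

\textbf{Step 3: the shock.} Obtain $c'$ by lowering the outside assets of $v_0$ by $\delta\in(0,g(y_0)/2]$. Write the payment of $v_k$ in $P^R(c')$ as $y_0-x_k$. By~\eqref{eq:chain} and~\eqref{eq:balance},
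\begin{align*}
(1-\theta)x_0&\ge\delta,\\
f(y_0)-f(y_0-x_k)&\ge\theta x_{k-1}&&(k\text{ odd}),\\
(1-\theta)x_k&\ge g(y_0)-g(y_0-x_{k-1})&&(k\ge2\text{ even}).
\end{align*}
Thus $x_0\ge\delta$. By induction, using monotonicity and~\eqref{eq:slope}, all $x_k$ are positive and
\[
x_k\ge\min\bigl((\theta/\theta')x_{k-1},\delta_0\bigr)\quad(k\text{ odd}),\qquad x_k\ge\min(x_{k-1},\delta_0)\quad(k\ge2\text{ even}).
\]
If $\delta\ge\delta_0(\theta'/\theta)^N$, it follows that $x_k\ge\delta_0$ for all $k\ge2N$. Since $P^R(c')\le P^R(c)$,
\[
\|P^R(c)\|-\|P^R(c')\|\ge2N\delta_0=\alpha\|\bar P\|
\]
with $\alpha>0$ independent of $N$. If $\gamma>1$ is close enough to $1$, then $\delta=\gamma^{-n}$ meets both requirements on $\delta$ for all large $N$. This proves (i).

\textbf{Step 4: the iteration.} We have $\|\Phi_c(P)-\Phi_{c'}(P')\|\le\delta+\|P-P'\|$. So the $t$th iterates for $c$ and $c'$ are within $t\delta$ of each other. The former dominates $P^R(c)$. The latter is therefore at distance at least $\alpha\|\bar P\|-t\delta$ from $P^R(c')$, which gives the first part of (ii).

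Under pro-rata, let every principal bank pay $y=\min(\phi,g(y_0)/2)$, and let the relays pay what they receive. For $0<k<K$, the banks $v_{k-1}$ and $v_{k+1}$ have identical lists of claims. So $v_k$ receives $w_{k-1}+o_{k+1}=y$. The banks $v_0$ and $v_K$ have outside assets at least $y$. By~\eqref{eq:tarski}, this matrix lies below $P^\pr(c')$. Every arc therefore carries at least a constant $\pi>0$, and (a) gives the second part of (ii).

(c) Under the hypothesis we may take $y_0=\|q\|$ in Step 1. Then all debts are paid in Step 2. After the shock, it is feasible to withhold $\delta$ on one outward claim on $v_0$ and on the debt of its relay, if it has one. Hence $F^*\le2\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:contract}]
(a) Since $P^\circ\in\calD(0)$, a bank that receives its payments in $P^\circ$ can pay its senior class in full. So $P^\circ\le\Phi_c(P^\circ)$, and~\eqref{eq:tarski} gives $X=\bar P-P^R\le\bar P-P^\circ$. The support of $\bar P-P^\circ$ has no directed cycle, since otherwise $P^\circ$ could be increased along that cycle. Hence $X$ is a sum of flows along simple paths, of total value $\sum_i\max(\dv_iX,0)$. Every arc of such a path starts at a defaulting bank, so the path has at most $k$ arcs.

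Only defaulting banks have $\dv_iX>0$. For them, by~\eqref{eq:div}, $\dv_iX$ is at most the shortfall of $i$ in an optimal matrix. The total value is therefore at most $F^*$, and $F^R\le kF^*$. Lemma~\ref{lem:exit} with $S=\calV$ gives $k\le n-1$.

(b) Let $m=\lceil\sqrt n\rceil$ and $L=n-m-1\ge1$. A bank $s$ owes $1$ to each of $u_1,\dots,u_m$. Each $u_j$ owes $1$ to $z_1$, and $z_l$ owes $m$ to $z_{l+1}$ for $l<L$. Fix a contract. When $s$ divides $m-1$, some $u_j$ loses at most $1/m$. Put $c_s=m-1$ and $c_{u_j}=1$, and let all other outside assets be zero.

The planner withholds one unit from $u_j$, so $F^*=1$. Under the contract, a shortfall of at least $1-1/m$ falls on the other creditors of $s$. It is passed on in full along $L$ further arcs. Hence
\[
F^R\ge1+\Bigl(1-\frac1m\Bigr)L=n+1-m-\frac{n-1}m\ge n-2\sqrt n .\qedhere
\]
\end{proof}

\end{document}
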